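# Deleting data to lose or gain statistical significance: approximation thresholds for Pearson and partial correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

How many observations must be deleted before a significant correlation stops being significant, or an insignificant one becomes significant? We determine how accurately these numbers can be computed in polynomial time for Student's t-test at a fixed level $\alpha$, assuming P $\ne$ NP. For the Pearson correlation coefficient and $\alpha\le 1/4$, the number needed to lose significance can be computed to within two, but not to within one. After adjustment for a single covariate, it cannot be approximated within a factor $n^{1-\delta}$ for any $\delta>0$. By contrast, the number needed to gain significance can be computed to within one for every fixed number of covariates, and computing it exactly is NP-hard even with none. The first algorithm rests on an inequality of independent interest: for $\alpha\le1/4$, a large sample whose correlation is significantly positive after every deletion of one or two points is itself significant. Our constructions also refute the conjecture that the subset of a given size with the largest $R^2$ can always be strictly separated from its complement by a conic.

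## 1 Introduction

The Pearson correlation coefficient (PCC) is usually reported with a p-value, and the conclusion drawn from it often depends only on whether that p-value falls below a threshold. It is therefore natural to ask how much of the data the conclusion rests on. Harary [1] computed the largest change in the PCC and its p-value that one new point from a rectangle can cause. We study the opposite operation, deleting observations, and allow any number of them.

Both directions matter in practice. The number of deletions that destroys significance measures the fragility of a finding, in the spirit of the fragility index for clinical trials [2]. The number that creates significance measures how easily a finding could be manufactured by discarding "outliers". Broderick, Giordano and Meager [3] proposed estimating such numbers by influence functions. Greedy searches are also used [4, 5]. These methods exhibit a set of deletions but cannot exclude a much smaller one.

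Guarantees are known for the value or sign of a least-squares coefficient. Moitra and Rohatgi [6] solve a fractional version of the sign problem in time $n^{O(d^3)}$ with $d$ regressors, and exclude time $n^{o(d)}$ under the Exponential Time Hypothesis. Freund and Hopkins [7] solve the integral problem for a binary treatment, Rubinstein and Hopkins [8] give data-dependent certificates, and Konrad and Kuschnig [9] treat residualized estimators. For correlation itself, Harary [10] conjectured a geometric property of the subset with the largest $R^2$ that would allow it to be found in polynomial time.

However, a p-value also depends on the residual variance and on the degrees of freedom, and deletion changes both. We know of no earlier polynomial-time approximation guarantee for either significance problem.

Call a dataset *significant* if its correlation is positive and its two-sided p-value is below $\alpha$. Negative correlations are handled by negating $y$. Let $\mathrm{Loss}(D)$ and $\mathrm{Gain}(D)$ be the least numbers of deletions that leave $D$ not significant and significant, respectively.

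**Theorem 1.1.** *Fix a rational $\alpha\in(0,1)$, and let the input $D$ consist of $n$ points with rational coordinates.*

1. *For the PCC with $\alpha\le1/4$, a polynomial-time algorithm destroys significance using at most $\mathrm{Loss}(D)+2$ deletions. For every $\alpha$, it is NP-hard to guarantee $\mathrm{Loss}(D)+1$.*
2. *For the partial correlation given one covariate, and every $\delta>0$, it is NP-hard to distinguish $\mathrm{Loss}(D)\le n^\delta$ from $\mathrm{Loss}(D)>n/11$.*
3. *For every fixed number of covariates, a polynomial-time algorithm creates significance using at most $\mathrm{Gain}(D)+1$ deletions, or correctly reports that this is impossible. Computing $\mathrm{Gain}(D)$ exactly is NP-hard already for the PCC.*

The test of a partial correlation is the usual t-test of a regression coefficient, so the theorem also applies to least squares with an intercept. No assumption is made on the distribution or conditioning of the data. The running times are polynomials of high degree, depending on $\alpha$ and on the number of covariates. The hard instances use numbers with polynomially many digits.

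Section 2 fixes notation. Section 3 proves the structural results, and Section 4 turns them into algorithms. Section 5 gives the lower bounds and the counterexample to the conjecture of [10]. Sections 6 and 7 discuss what remains open and conclude.

## 2 Prerequisites

A dataset is a multiset $D=\{(x_i,y_i,z_i)\}_{i=1}^n$ with covariates $z_i\in\mathbb Q^{d-2}$. The PCC is the case $d=2$. We identify subsets of $D$ with subsets of $[n]$.

| Symbol | Description |
|---|---|
| $C_{xy}(S)$ | Inner product of the residuals of $x$ and $y$ after regression on $(1,z)$ within $S$ |
| $r(S)$ | $C_{xy}/\sqrt{C_{xx}C_{yy}}$ |
| $\rho_m$ | Critical correlation for $m$ points |
| $\tau$ | Upper $\alpha/2$ quantile of the standard normal distribution |

**Definition 2.1.** The correlation $r(S)$ is *defined* if $|S|>d$, the columns $(1,z)$ are independent on $S$, and $C_{xx}C_{yy}>0$. Put $\rho_m=t/\sqrt{t^2+m-d}$, where $t$ is the upper $\alpha/2$ quantile of Student's distribution with $m-d$ degrees of freedom. A set $S$ is *significant* if $r(S)$ is defined and $r(S)>\rho_{|S|}$.

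The quantile with $\nu$ degrees of freedom equals $\tau+(\tau^3+\tau)/(4\nu)+c/\nu^2+O(\nu^{-3})$ for a constant $c$ [11, 26.7.5]. Substitution gives the following.

**Proposition 2.2.** *There are constants $c_1,c_2$, with $c_1=(5-\tau^2)/4$ when $d=2$, such that*
$$\rho_m=\tau m^{-1/2}\left(1+c_1/m+c_2/m^2+O(m^{-3})\right).$$
*Hence for large $m$ the sequence $\rho_m$ is decreasing and $m\rho_m$ is concave. For $d=2$,*
$$\frac{\rho_m}{\rho_{m-1}}=1-\frac1{2m}-\frac{11-2\tau^2}{8m^2}+O(m^{-3}).\tag{1}$$

We also use Welford's recurrence [12] in reverse. If $d=2$ and $x,y$ are centered on a set $S$ of size $m$, then for $J\subsetneq S$,
$$C_{xy}(S\setminus J)=C_{xy}(S)-\sum_{J}x_iy_i-\frac{(\sum_Jx_i)(\sum_Jy_i)}{m-|J|}.\tag{2}$$

Finally, significance can be decided exactly in polynomial time. The number $r^2$ is rational. By [11, 26.7.3–4], for even degrees of freedom the p-value is $1-|r|$ times a rational polynomial in $r^2$. For odd degrees of freedom, $\pi(p-\alpha)$ is a linear form in $1$, $\log(-1)$ and $\log(\sqrt{1-r^2}+i|r|)$ with algebraic coefficients. Baker's theorem [13] states that a nonzero form of this kind, in algebraic numbers of bounded degree and height at most $2^L$, has modulus at least $2^{-L^{O(1)}}$. Polynomially many digits therefore suffice.

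## 3 Sensitivity of significance

### 3.1 Losing significance

**Theorem 3.1 (Leave-two-out inequality).** *Let $d=2$ and $\alpha\le1/4$. There is $m_0=m_0(\alpha)$ with the following property. If $|S|=m\ge m_0$ and every set obtained from $S$ by deleting one or two points is significant, then $r(S)>\rho_m+m^{-3}$.*

The proof shows that a counterexample would have one point carrying almost all the variance of one variable. It then deletes that point together with the most extreme point in the other variable.

*Proof.* Suppose that there are counterexamples with $m\to\infty$. We pass to subsequences freely. Center the data and scale them so that $\sum x_i^2=\sum y_i^2=1$. Put $\kappa=m/(m-1)$ and
$$R=\frac{r(S)}{\rho_{m-1}},\qquad a_i=\kappa x_i^2,\qquad b_i=\kappa y_i^2,\qquad c_i=\frac{\kappa x_iy_i}{\rho_{m-1}},\qquad s_i=\sqrt{(1-a_i)(1-b_i)}.$$
By (2), significance of $S-i$ says that $a_i,b_i<1$ and
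$$\sigma_i:=R-c_i-s_i>0.$$
Let $P_i=1-\sqrt{1-a_i}$, $Q_i=1-\sqrt{1-b_i}$ and $h_i=\frac12(P_i-Q_i)^2$. Then $s_i=1-\frac12(a_i+b_i)-h_i$. We have $\sum a_i=\sum b_i=\kappa$ and $\sum c_i=\kappa R$. Summing over $i$, and using (1) and $r(S)\le\rho_m+m^{-3}$, gives
$$\sum h_i-\sum\sigma_i=(m-\kappa)(1-R)\ \ge\ \frac12+\frac{7-2\tau^2}{8m}+o(1/m).\tag{3}$$
Since $h_i\le\frac12(P_i^2+Q_i^2)\le\frac12(a_i+b_i)$, we have $\sum h_i\le\kappa$. Thus $R=1-O(1/m)$, and all $\sigma_i$ and $c_i$ are bounded. It follows that
$$a_ib_i=c_i^2\rho_{m-1}^2=O(1/m).\tag{4}$$

*Step 1: one point dominates.* Let $i$ maximize $a_i$ and $j$ maximize $b_j$. Assume that $P_i\to P$ and $Q_j\to Q$, and by symmetry that $Q\ge P$. We claim that
$$\sum\sigma_l\ge PQ-o(1).\tag{5}$$
This is trivial if $P=0$. Otherwise (4) gives $b_i\to0$ and $a_j\to0$, so $i\ne j$, $s_i\to1-P$ and $s_j\to1-Q$. By (2), the set $S-i-j$ has $C_{xx}\to(1-P)^2$, $C_{yy}\to(1-Q)^2$ and
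$$C_{xy}/\rho_{m-1}=R-c_i-c_j+o(1)=1-P-Q+\sigma_i+\sigma_j+o(1).$$
Its significance makes this at least $(1-P)(1-Q)-o(1)$, which proves (5).

Next, $P_l^2=a_lP_l/(2-P_l)$ and $\sum_{l\ne i}a_l\to(1-P)^2$. Hence
$$\sum_lP_l^2\le P^2+\frac{P(1-P)^2}{2-P}+o(1)\le P^2+\frac{P(1-P)}2+o(1),$$
and likewise for $Q$. Inserting these bounds and (5) into (3) yields
$$1\le(Q-P)^2+\frac{P(1-P)+Q(1-Q)}2\le(Q-P)^2+\frac{1-(Q-P)}2.$$
This forces $Q=1$ and $P=0$. Relabel the points so that $b_1\to1$. Then $\max_l a_l\to0$ and $\sum h_l\le\frac12+o(1)$. By (3),
$$\sum\sigma_l\to0,\qquad R=1-\frac{1+o(1)}{2m}.\tag{6}$$

*Step 2: there is little slack.* Put
$$\beta=\sqrt{1-b_1},\qquad E=\beta+\sum_l\sigma_l,\qquad X=\sqrt m\,\max_{l\ne1}|x_l|.$$
By (6), $c_1\to1$, so (4) gives $a_1=(\tau^2+o(1))/m$. Therefore
$$h_1=\tfrac12\left(\sqrt{1-a_1}-\beta\right)^2=\frac12-\frac{\tau^2+o(1)}{2m}-(1-o(1))\beta.$$
For $l\ne1$, both $a_l$ and $b_l$ tend to zero uniformly, and $\sum_{l\ne1}b_l=\beta^2+1/(m-1)$. Thus
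$$\sum_{l\ne1}h_l\le\frac{1+o(1)}8\sum_{l\ne1}(a_l^2+b_l^2)\le\frac{(1+o(1))X^2}{8m}+o(\beta+1/m).$$
Substituting both estimates into (3) gives
$$8mE\le X^2-7-2\tau^2+o(1+X^2).\tag{7}$$

*Step 3: a second deletion.* Now let $j\ne1$ attain the maximum defining $X$. From $s_j\le1-a_j/2$ and (6),
$$c_j=R-s_j-\sigma_j\ge\frac{X^2-1-o(1)}{2m}-\sigma_j.\tag{8}$$
On $S-1$, the centered coordinates of point $j$ are $x_j'=x_j+x_1/(m-1)$ and $y_j'=y_j+y_1/(m-1)$. We have $|y_j'|\le\beta$, because $C_{yy}(S-1)=\beta^2$. Also
$$C_{xy}(S-1)=\rho_{m-1}(s_1+\sigma_1)\le\rho_{m-1}(\beta+\sigma_1).$$
The set $S-1-j$ is significant, so its covariance is positive. By (2), $x_j'y_j'\le\rho_{m-1}(\beta+\sigma_1)$. Write
$$x_jy_j=x_j'y_j'-\frac{x_1y_j'}{m-1}-\frac{x_jy_1}{m-1}.$$
Since $|x_1|=O(\rho_{m-1})$ and $|y_1|\le1$, we obtain
$$c_j\le(1+o(1))\left(\beta+\sigma_1+\frac X{\tau m}\right).\tag{9}$$
Together, (7), (8) and (9) give
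$$3X^2-8X/\tau+3+2\tau^2\le o(1+X^2).$$
But $\alpha\le1/4$ implies $\tau>1.15$, so the quadratic on the left has negative discriminant. It is then at least a positive constant times $1+X^2$, a contradiction. ∎

Section 5 shows that single deletions do not suffice in this theorem. It also shows that, with a covariate, even deletions of up to a tenth of the sample do not suffice.

### 3.2 Gaining significance

Here $d\ge2$ and $\alpha\in(0,1)$ are arbitrary constants. Let $\mu_i\in\mathbb Q^q$, where $q=\binom{d+2}2$, list the products of pairs of entries of $(1,z_i,x_i,y_i)$. For weights $w\in[0,1]^n$, put $\mu(w)=\sum w_i\mu_i$ and $|w|=\sum w_i$. Thus $|w|$ is a coordinate of $\mu(w)$. We identify sets with their indicator vectors.

**Proposition 3.2.** *Let $S$ be significant, with $m=|S|$ sufficiently large. There is a function $H$ on $[0,1]^n\setminus\{0\}$ such that:*

1. *$H$ is concave in each coordinate;*
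2. *$|w|H(w)$ is a polynomial of degree at most $d+1$ in $\mu(w)$;*
3. *$H(S)<0$, and every set $T$ with $|T|\ge m-1$ and $H(T)<0$ is significant.*

*Proof.* Put
$$N_{xy}(w)=\det\sum_i w_i(1,z_i,x_i)^\top(1,z_i,y_i),$$
and define $N_{xx},N_{yy}$ in the same way. By the Cauchy–Binet formula, these are affine in each $w_i$, and $N_{xy}^2\le N_{xx}N_{yy}$. For a set of more than $d$ points, $r$ is defined exactly when $N_{xx}N_{yy}>0$, and then $r=N_{xy}/\sqrt{N_{xx}N_{yy}}$.

The quotient $N_{xx}/|w|$ is the determinant of the centered scatter matrix of $(z,x)$, so it is nondecreasing in each $w_i$. A nondecreasing function of the form $(c+c'w_i)/(s+w_i)$, with positive denominator, is concave. So $N_{xx}/|w|$ and $N_{yy}/|w|$ are concave in each coordinate.

Let $as+b$ be the line that agrees with $s\rho_s$ at $s=m-1$ and $s=m$. By Proposition 2.2, $b>0$, and $a+b/s\ge\rho_s$ for all integers $s\ge m-1$. With $t=\sqrt{N_{yy}(S)/N_{xx}(S)}$, put
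$$H(w)=\left(a+\frac b{|w|}\right)\left(tN_{xx}(w)+\frac{N_{yy}(w)}t\right)-2N_{xy}(w).$$
Properties 1 and 2 follow. Property 3 follows from $tN_{xx}+N_{yy}/t\ge2\sqrt{N_{xx}N_{yy}}$, which is an equality at $S$. ∎

The function $H$ depends on the unknown set $S$. We therefore search a family of sets that is defined from the data alone.

**Definition 3.3.** A *frame* consists of disjoint sets $U,T_0\subseteq[n]$ and sets $B_1\subseteq B\subseteq[n]$, with $|B|\le2q+1$, satisfying two conditions.

- For some linear functional $\ell$, we have $U=\{i:|\ell(\mu_i)|\le n\}\setminus B$ and $T_0\setminus B=\{i:\ell(\mu_i)<-n\}\setminus B$.
- The vectors $\mu_b$, $b\in B_1$, are independent, and each $\mu_i$ with $i\in U$ is a combination of them with coefficients in $[-1,1]$.

A *cut* is a set $\{i\in U:g(\mu_i)<c\}$ with $g$ linear. The *candidates* of the frame are sets $T_0\cup W$ of two types.

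- *Type I:* $W$ is any cut with at most $2q$ elements removed.
- *Type II:* round the coefficients of each $\mu_i$, $i\in U$, down to multiples of $n^{-2d-5}$. For each attainable pair consisting of a size and a sum of rounded coefficient vectors, take one arbitrary $W\subseteq U$ attaining it.

**Lemma 3.4.** *There is $m_1=m_1(\alpha,d)$ such that, if a significant set of size $m\ge m_1$ exists, then some frame has a significant candidate of size at least $m-1$.*

*Proof.* Take $H$ from Proposition 3.2, and let $T$ minimize $H$ among sets of size at least $m$. Put $F=H-H(T)$. Then $F\ge0$ on all sets of size at least $m$. Since $H(T)<0$, it suffices to find a candidate $T'$ with $|T'|\ge m-1$ and $F(T')\le0$.

*Step 1: the frame.* Let $f_i$ be the change in $\mu(T)$ when the membership of $i$ is flipped. Thus $f_i=-\mu_i$ for $i\in T$, and $f_i=\mu_i$ otherwise. Let $K=\operatorname{conv}\{0,f_1,\dots,f_n\}$, and call $i$ *reversible* if $-f_i\in2nK$.

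For each irreversible $i$, separation gives a linear $\ell_i$ with $\ell_i\ge-1$ on $K$ and $\ell_i(f_i)>2n$. Let $\ell$ be the sum of these functionals. Then $\ell(f_j)\ge-n$ for all $j$, and $\ell(f_i)>n$ for irreversible $i$. So every index in $U_0=\{i:|\ell(\mu_i)|\le n\}$ is reversible. An index outside $U_0$ has $\ell(f_i)>n$, and hence lies in $T$ exactly when $\ell(\mu_i)<-n$.

Choose $B_1\subseteq U_0$ indexing a basis of maximum volume for the span $\mathcal E$ of $\{\mu_i:i\in U_0\}$. By Cramer's rule, these vectors all have coefficients in $[-1,1]$. By reversibility and Carathéodory's theorem,
$$-\sum_{b\in B_1}f_b=\sum_{j\in B_2}\lambda_jf_j,\qquad|B_2|\le q+1,\qquad\lambda_j\ge0,\qquad\sum\lambda_j\le2nq.\tag{10}$$
Then $B=B_1\cup B_2$, $U=U_0\setminus B$ and $T_0=T\setminus U$ define a frame.

*Step 2: exchanges.* Let $|V|\ge m$, and suppose that $V\cap U$ is not a cut. Let $g$ be the differential of $F$, as a function of $\mu$, at $\mu(V)$. There are $i\in V\cap U$ and $j\in U\setminus V$ with $g(\mu_j)\le g(\mu_i)$. Concavity in each coordinate gives
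$$F(V-i)+F(V+j)\le2F(V)-g(\mu_i)+g(\mu_j)\le2F(V).\tag{11}$$

Starting from $V=T$, replace $V$ by $V+j$ repeatedly, $2q+1$ times. If a cut stops the process early, then $T$ is a candidate of Type I and we are done.

Otherwise let $i_1,j_1$ be the first pair, and put $\gamma=F(T+j_1)\ge0$. By (11),
$$F(T-i_1)\le-\gamma.\tag{12}$$
In every later step $|V-i|\ge m$, so $F(V-i)\ge0$, and $F$ at most doubles. The final set $T^+$ thus satisfies $F(T^+)\le4^q\gamma$ and $|T^+|\ge m+2q+1$.

*Step 3: the gain $\gamma$ controls the variation of $F$.* Consider the face of $[0,1]^n$ through $T^+$ on which only the coordinates in $B$ vary. Its vertices have size at least $m$. Concavity in each coordinate therefore gives $F\ge0$ on the whole face.

Parametrize the face by the amounts $\theta\in[0,1]^B$ by which these coordinates are flipped. Put $\eta=1/(2nq+2)$ and $\theta^0=\eta(\mathbf 1_{B_1}+\lambda)$. By (10), the point $\theta^0$ has the same $\mu$ as $T^+$, and hence the same value of $F$. Each coordinate in $B_1$ can move from $\theta^0$ by $\pm\eta$ without leaving the face.

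A nonnegative concave function on an interval is at most twice its value at the midpoint. Applying this to one coordinate at a time gives $0\le F\le8^q\gamma$ throughout this box.

Write $|w|F(w)=\Psi(\mu(w))$. Use the basis indexed by $B_1$ as coordinates on $\mu(T^+)+\mathcal E$, with origin $\mu(T^+)$. The polynomial $\Psi$ has degree at most $d+1$, and we have shown that $|\Psi|\le n8^q\gamma$ on the cube of radius $\eta$. All norms on polynomials of bounded degree in boundedly many variables are equivalent. After rescaling, it follows that on the cube of radius $n$ the Lipschitz constant of $\Psi$ in the maximum norm is at most
$$C\,n\gamma\,(n/\eta)^{d+1}\le n^{2d+4}\gamma.$$
Here $C$ depends only on $d$, and $n\ge m_1$ is large.

*Step 4: rounding.* Every set that agrees with $T$ outside $U$ has its $\mu$ in this larger cube. Let $T'$ be the Type II candidate with the same size and rounded sum as $T-i_1$. Their coordinates differ by at most $n^{-2d-4}$. By (12),
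$$|T'|F(T')\le-(m-1)\gamma+\gamma\le0.\qquad∎$$

Enumerating cuts is a standard device in convex combinatorial optimization [14], and is related to the methods of [10, 15]. Maximum-volume bases are the barycentric spanners of [16], and Step 3 is an elementary Harnack inequality. The point of the argument is that the gain from one extra deletion always pays for the rounding error, however small that gain is.

## 4 Main algorithms

We need one more tool, a dynamic program on rounded data in the style of [17].

**Proposition 4.1.** *For $d=2$, one can list in polynomial time a family $\mathcal A$ with the following property. For every $S$ with $r(S)$ defined, some $S'\in\mathcal A$ has $|S'|=|S|$ and $|r(S')-r(S)|\le n^{-3}$.*

*Proof.* Enumerate the at most four points that attain the extreme $x$- and $y$-values in $S$. Rescale their bounding box to $[0,1]^2$, and consider only sets that lie in the box and contain these points. Such sets have $C_{xx},C_{yy}\ge1/2$.

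Round all coordinates down to multiples of $1/N$, where $N=12n^4$. Each centered data vector moves by at most $\sqrt n/N$, so each correlation moves by at most $6\sqrt n/N\le n^{-3}/2$. The rounded correlation is determined by the size of the set and the five rounded sums of $x,y,x^2,xy,y^2$. These take polynomially many values. Process the points one at a time, keeping one set for each attainable value. ∎

**Algorithm 1: LoseSignificance$(D)$**

1. List all sets of size below $m_0$, and all maximal sets on which $x$ or $y$ is constant.
2. Add every set obtained from a member of $\mathcal A$ by deleting at most two points.
3. Return a largest listed set that is not significant.

**Algorithm 2: GainSignificance$(D)$**

1. List all sets of size below $m_1$.
2. Add the candidates of every frame.
3. Return a largest listed set that is significant, or report that there is none.

**Theorem 4.2.** *For $d=2$ and $\alpha\le1/4$, Algorithm 1 deletes at most $\mathrm{Loss}(D)+2$ points. For all $d\ge2$ and $\alpha\in(0,1)$, Algorithm 2 deletes at most $\mathrm{Gain}(D)+1$ points, and it reports failure only if no subset is significant.*

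*Proof.* Let $S$ be a largest set that is not significant, and put $m=|S|$. We may assume $m_0\ge3$. If $m<m_0$ or $r(S)$ is undefined, line 1 of Algorithm 1 lists $S$. Otherwise some $S'\in\mathcal A$ of size $m$ has $r(S')\le\rho_m+m^{-3}$. By Theorem 3.1, deleting some one or two points from $S'$ leaves a set that is not significant.

The claim for Algorithm 2 follows from Lemma 3.4. ∎

**Theorem 4.3.** *For fixed $\alpha$ and $d$, both algorithms run in polynomial time.*

*Proof.* For Algorithm 1 this follows from Proposition 4.1. In Algorithm 2, the functional $\ell$ matters only through the signs of the $2n$ quantities $\ell(\mu_i)\pm n$. These sign patterns, and likewise the cuts, correspond to faces of hyperplane arrangements in fixed dimension. They can be enumerated in polynomial time [18].

There are polynomially many choices of $B$, $B_1$ and $T_0\cap B$. The Type II candidates are found by dynamic programming over polynomially many states. Each listed set is tested as described in Section 2. ∎

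## 5 Hard instances

We reduce from the following problem: given integers $a_1,\dots,a_{2k}$, do some $k$ of them sum to zero? It is NP-complete, as one sees by centering an instance of equal-cardinality Partition [19, SP12]. We may assume that $k$ is large, and all asymptotics are as $k\to\infty$.

Fix an integer $C\ge20$. Choose $m\in[k^C,k^C+3]$ so that the multiplicities below are integers, and put
$$A=1+\sum|a_i|,\qquad\varepsilon=(mA)^{-10}.$$
Each instance has $n=m+k$ points. Of these, $2k$ are *items*, one for each $a_i$. A *core set* keeps all other points and exactly $k$ items. Its *sum* $\sigma$ is the sum of the corresponding $a_i$.

By bisection, choose a rational $\lambda\in(0,1)$ such that
$$\rho:=\frac{2\lambda}{1+\lambda^2}\in[\rho_m-2\varepsilon^3,\ \rho_m-\varepsilon^3].$$
Thus $\lambda\sim\tau/(2\sqrt m)$. We specify points in coordinates $(u,v)$, with $x=u+\lambda v$ and $y=\lambda u+v$.

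**Proposition 5.1.** *For any $\lambda\in(0,1)$ and any set on which $r$ is defined,*
$$r-\rho=\frac{(1-\lambda^2)^2}{(1+\lambda^2)\sqrt{C_{xx}C_{yy}}}\,\Delta,\qquad\text{where}\quad\Delta=C_{uv}+\frac{\lambda(C_{uu}-C_{vv})^2}{(\sqrt{C_{xx}}+\sqrt{C_{yy}})^2}.$$

*Proof.* We have
$$C_{xy}-\rho\sqrt{C_{xx}C_{yy}}=\left[C_{xy}-\tfrac\rho2(C_{xx}+C_{yy})\right]+\tfrac\rho2\left(\sqrt{C_{xx}}-\sqrt{C_{yy}}\right)^2.$$
The bracket expands to $(1-\lambda^2)^2C_{uv}/(1+\lambda^2)$. For the last term, use $C_{xx}-C_{yy}=(1-\lambda^2)(C_{uu}-C_{vv})$. ∎

In both reductions for Loss, item $i$ has $u=(1+\varepsilon a_i)/k$, $v=0$, and covariate $0$ if there is one. The *reference set* consists of the other points together with $k$ copies of an item with $a_i=0$.

**Lemma 5.2.** *Suppose that on the reference set*
$$\sum v=\sum uv=\sum zv=\sum z=0,\qquad\sum u=O(1),\qquad C_{uu},C_{vv}=1+o(1).$$
*Multiply every $u$-coordinate by a rational $\beta=1+o(1)$ chosen so that $|C_{uu}-C_{vv}|\le\varepsilon^2$ on this set. Then a core set is significant if and only if $\sigma\ne0$.*

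*Proof.* On every core set, $v$ is orthogonal to $1$, $z$ and $u$. So $C_{uv}=0$, and $C_{vv}$ is the same as on the reference set. On the reference set, all items have the same $u$-residual $(1+o(1))/k$. Expanding the quadratic form $C_{uu}$ therefore gives
$$C_{uu}-C_{vv}=(2+o(1))\varepsilon\sigma/k^2+O(\varepsilon^2A^2).$$
By Proposition 5.1, if $\sigma=0$ then $r-\rho=O(\varepsilon^4A^4)<\varepsilon^3$. If $\sigma\ne0$, then $r-\rho\ge(1-o(1))\lambda\varepsilon^2/k^4>2\varepsilon^3$. ∎

### 5.1 Losing significance without covariates

**Theorem 5.3.** *For $d=2$, it is NP-hard to distinguish $\mathrm{Loss}(D)\le k$ from $\mathrm{Loss}(D)\ge k+2$, with $k$ part of the input.*

*Proof.* Put
$$\eta=\frac1{256k^4},\qquad V=1-\frac1k-\frac1{4k^2},\qquad\gamma=\frac{(1+\eta)\lambda}V,\qquad\vartheta=\frac k{\sqrt m}=o(\eta).$$
Let $\xi_+>0>\xi_-$ be the roots of $\xi^2+\xi/(\gamma\sqrt m)=V$. Both have order one. Besides the items, use the following points.

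- There are $m-k-2$ *bulk* points with $u=\xi_\pm/\sqrt m$ and $v=-\gamma u-1/m$. Choose the two multiplicities so that the $\xi$-values sum to $O(1)$, and round $u$ to a rational with relative error at most $1/m$.
- The point $W$ has $u_W=1/(2k)$ and $u_Wv_W=2\eta\lambda$.
- The point $Y$ is chosen so that $\sum v=\sum uv=0$.

Each bulk point has $v=O(1/m)$ and $uv=-(1+\eta)(1+O(1/m))\lambda/m$. Over the bulk, $\sum u=O(m^{-1/2})$, $\sum v=-1+O(k/m)$ and $\sum u^2=V+O(k/m)$. Hence
$$v_Y=1+O(\vartheta),\qquad u_Yv_Y=(1-\eta+O(\vartheta))\lambda.$$
On the reference set, $C_{uu}$ and $C_{vv}$ are both $1+O(\vartheta)$. Apply Lemma 5.2, with $\beta=1+O(\vartheta)$.

It remains to show that every non-core set $S$ with $|S|\ge m-1$ is significant. Its threshold is at most
$$\rho_{m-1}=\rho+(1+O(1/m))\lambda/m.$$
Let $S$ keep $\ell$ items. Put $w=1$ if $W$ is deleted and $w=0$ otherwise. Then
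$$\sum_Su=O(1),\qquad C_{uu}=1+\frac{\ell-k-w/4}{k^2}+O(\vartheta).$$

*Case 1: $Y$ is kept and $(\ell,w)\ne(k,0)$.* Here $C_{vv}=1+O(\vartheta)$, $C_{uv}\ge-2\eta\lambda-O(\lambda\vartheta)$, and $C_{xx},C_{yy}=1+o(1)$. Since $|\ell-k-w/4|\ge1/4$, the second term of $\Delta$ is at least
$$(1-o(1))\frac{\lambda}{64k^4}=(4-o(1))\eta\lambda.$$
So $r-\rho\ge\eta\lambda$, which is far larger than $\lambda/m$.

*Case 2: $Y$ is kept and $(\ell,w)=(k,0)$.* Exactly one bulk point has been deleted. Thus $\sum_Sv=O(1/m)$ and $C_{uv}=(1+\eta+O(\vartheta))\lambda/m$. Since $C_{xx},C_{yy}=1+O(\vartheta)$,
$$r-\rho\ge(1+\eta-O(\vartheta))\lambda/m>\rho_{m-1}-\rho.$$

*Case 3: $Y$ is deleted.* At most $k$ other points are deleted, so $\ell\ge k+w$. Now $C_{vv}=O(1/m)$ and $C_{uv}=-(1-\eta+2\eta w+O(\vartheta))\lambda$. Hence
$$\frac{C_{xy}}\lambda=C_{uu}+C_{vv}+\frac{1+\lambda^2}\lambda C_{uv}=\eta-2\eta w+\frac{\ell-k-w/4}{k^2}+O(\vartheta)\ge\frac\eta2.$$
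As $C_{xx}=O(1)$ and $C_{yy}=O(\lambda^2)$, we get $r=\Omega(\eta)$. This exceeds $\rho_{m-1}=O(m^{-1/2})$.

So $\mathrm{Loss}(D)=k$ if a zero-sum $k$-subset exists, and $\mathrm{Loss}(D)\ge k+2$ otherwise. ∎

A core set with $\sigma=0$ is not significant, although deleting any one of its points makes it significant. Thus Theorem 3.1 needs pairs.

### 5.2 Losing significance with one covariate

**Theorem 5.4.** *For $d=3$ and every $\delta>0$, it is NP-hard to distinguish $\mathrm{Loss}(D)\le n^\delta$ from $\mathrm{Loss}(D)>n/11$.*

*Proof.* Take $C>1/\delta$ and $M=m-k-2$. Choose an integer $\zeta>0$ with $\zeta^2=(\frac32+o(1))\lambda m$, so that $\zeta=\Theta(m^{1/4})$. In coordinates $(u,v,z)$, add two points
$$X=\left(1,\tfrac34\lambda,-\zeta\right),\qquad Y=\left(-\tfrac34\lambda,1,\zeta\right).$$
Add also $M$ bulk points, divided equally among the four choices $u=\pm\varepsilon$, $z=\pm1$, with
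$$v=-c_0-c_1z,\qquad c_0=\frac{1+\frac34\lambda}M,\qquad c_1=\frac{\zeta(1-\frac34\lambda)}M.$$
The hypotheses of Lemma 5.2 hold, and the scaling factor satisfies $\beta^2(1+1/k)=1+O(m^{-1/2})$.

We show that every non-core set $S$ missing $j\le m/10$ bulk points is significant. Let $S$ keep $\ell$ items. By Proposition 2.2 and $0.9^{-1/2}<1.055$,
$$\rho_{|S|}-\rho\le1.1\,\lambda\,\frac{j+\max(k-\ell,0)+e}m+2\varepsilon^3,\tag{13}$$
where $e\le2$ is the number of the points $X,Y$ that are deleted.

Let $G$ be the Gram matrix of $(1,z)$ on $S$, and let $\Gamma$ be that on the deleted bulk points. Then $G=mI-\Gamma+O(\zeta^2)$ and $0\preceq\Gamma\preceq2jI$. In particular $\|G^{-1}\|=O(1/m)$.

*Case 1: $X$ and $Y$ are kept.* We have
$$\sum_Suv=O(j\varepsilon),\qquad\sum_Su\,(1,z)=\big(O(1),\,-(1+o(1))\zeta\big),\qquad\sum_Sv\,(1,z)^\top=\Gamma\,(c_0,c_1)^\top.$$
Moreover $G^{-1}\Gamma=(mI-\Gamma)^{-1}\Gamma+o(j/m)$, and $(mI-\Gamma)^{-1}\Gamma\succeq\Gamma/m$, whose lower right entry is $j/m$. Therefore
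$$C_{uv}=(1+o(1))\,\zeta c_1\,(G^{-1}\Gamma)_{22}+O(j\zeta/m^2)\ge\left(\tfrac32-o(1)\right)\frac{\lambda j}m.$$
Also $C_{uu}-C_{vv}=\beta^2(\ell-k)/k^2+O(m^{-1/2})$ and $C_{xx},C_{yy}=1+o(1)$.

If $\ell=k$, then $j\ge1$, and $r-\rho\ge(\frac32-o(1))\lambda j/m$ exceeds the bound (13). If $\ell\ne k$, the second term of $\Delta$ contributes at least a further $\lambda/(5k^4)$. This is far larger than $\lambda k/m$, so (13) is again exceeded.

For the other cases, replace $v$ by $v+c_0+c_1z$, which changes no partial correlation. The $(x,y)$-coordinates of the bulk become $\pm\beta\varepsilon(1,\lambda)$. Up to a factor $1+o(1)$ in each coordinate, the other points become
$$X:\ (1,\ \lambda/4),\qquad Y:\ (\lambda/4,\ 1),\qquad\text{items}:\ (1/k,\ \lambda/k).$$

*Case 2: $Y$ is kept and $X$ is deleted.* We have $\sum_Sxy\ge(\frac14-o(1))\lambda$. The vectors $\sum_Sx\,(1,z)$ and $\sum_Sy\,(1,z)$ have sizes $O(1)$ and $O(\zeta)$. Regression on $(1,z)$ thus changes $\sum_Sxy$ by $O(\zeta/m)=o(\lambda)$. Since $C_{xx}\le3/k$ and $C_{yy}\le1+o(1)$, we get $r=\Omega(\lambda\sqrt k)$. The threshold is $O(\lambda)$.

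*Case 3: $Y$ is deleted.* If only bulk points remain, then $y=\lambda x$. All four kinds of bulk point survive, so $r$ is defined and equals $1$.

Otherwise every remaining point has $y/(\lambda x)\in[\frac15,2]$, so the cosine of the angle between the vectors $x$ and $y$ is at least $1/10$. The bulk carries an $o(1)$ fraction of their norms. The other points have total leverage $O((\zeta^2+k)/m)=o(1)$. Regression therefore changes each vector by an $o(1)$ fraction of its norm, and $r\ge1/10-o(1)$.

Thus $\mathrm{Loss}(D)\le k\le n^\delta$ if a zero-sum $k$-subset exists. Otherwise $\mathrm{Loss}(D)>m/10>n/11$. ∎

Here a core set with $\sigma=0$ is not significant, yet it becomes significant after every nonempty deletion of at most $m/10$ points.

### 5.3 Gaining significance

**Theorem 5.5.** *For $d=2$, it is NP-hard to decide whether $\mathrm{Gain}(D)\le k$, with $k$ part of the input.*

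*Proof.* Put $t_i=1+\varepsilon a_i$ and $h=\frac14+\varepsilon^2/(8km)$. In coordinates $(u,v)$, take:

- the items $(t_i,-1/t_i)$;
- $k$ copies of each of $(-1,0)$, $(0,1)$, $\pm(1,h)$ and $\pm(h,1)$;
- $(m-7k)/4$ copies of each of $(\pm10,0)$ and $(0,\pm10)$.

The following estimates hold for every $\lambda\in(0,\frac12]$. All sets of size at least $m$ have $C_{xx},C_{yy}=(50+o(1))(1+\lambda^2)m$. On a core set,
$$\sum uv=\frac{\varepsilon^2}{2m},\qquad\sum u=\varepsilon\sigma,\qquad\sum v=\varepsilon\sigma+O(\varepsilon^2A^2),\qquad C_{uu}-C_{vv}=4\varepsilon\sigma+O(\varepsilon^2A^2).$$
Hence, for some $\theta\in[0,1/20]$,
$$\Delta=\frac{\varepsilon^2}m\left(\frac12-(1-\theta)\sigma^2\right)+O(\varepsilon^3A^3).$$
So $r-\rho\ge c\varepsilon^2/m^2$ if $\sigma=0$, and $r-\rho\le-c\varepsilon^2/m^2$ otherwise, for a constant $c>0$.

Every other set of size at least $m$ keeps more than $k$ items. Items have $uv=-1$, and all other points have $uv\ge0$. Thus $-O(k)\le\sum uv\le-1+o(1)$. The quantities $\sum u$, $\sum v$ and $C_{uu}-C_{vv}$ are $O(k)$. It follows that $-O(k)\le\Delta\le-1/2$, and
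$$-O(k/m)\le r-\rho\le-\Omega(1/m).$$

For our choice of $\lambda$, we have $|\rho_m-\rho|\le2\varepsilon^3$, and all thresholds at sizes from $m$ to $n$ are $\rho+O(km^{-3/2})=\rho+o(1/m)$. So the significant sets of size at least $m$ are exactly the core sets with $\sigma=0$. ∎

Theorems 4.2, 4.3 and 5.3–5.5 together prove Theorem 1.1.

The last construction also settles the conjecture of [10]. It asserts that, after the lift $(x,y)\mapsto(x^2,xy,y^2,x,y)$, a subset of given size with the largest $R^2$ and its complement have disjoint convex hulls. Equivalently, a conic strictly separates them.

**Corollary 5.6.** *Finding a subset of given size with the largest $R^2$ among points in the plane is NP-hard. There are datasets whose unique optimal subset cannot be strictly separated from its complement by a conic.*

*Proof.* Use the construction of Theorem 5.5 with $\lambda=1/2$, so that $\rho=4/5$. Every $m$-subset has $r=4/5+o(1)$. It has $R^2>16/25$ exactly when it is a core set with $\sigma=0$. This proves hardness.

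Now take $a_i=k2^i-\sum_{l=1}^k4^l$. The only zero-sum $k$-subset consists of the even indices. In the unique optimum, kept and deleted items therefore alternate along the curve $(t,-1/t)$, $t>0$. For any quadratic polynomial $Q$, the function $t^2Q(t,-1/t)$ is a polynomial of degree at most four. It cannot alternate strictly in sign at six points. ∎

## 6 Discussion

The two directions of the problem differ for a geometric reason. A positive correlation exceeds a threshold when *some* member of a family of indefinite quadratic forms is positive, and Proposition 3.2 may fix that member in advance. Losing significance requires the inequality to fail for *every* member at once.

What helps in the second problem is that deletion raises the critical value. For the PCC, Theorem 3.1 shows that two deletions always yield a usable margin. With a covariate, the rest of the sample can cancel this effect, as in Case 1 of Theorem 5.4.

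The lower bounds are of the weak, number-theoretic kind. For fixed $d$ and integer data of polynomial magnitude, dynamic programming over the moment sums solves both problems exactly. The algorithms show that, for the PCC and for gaining significance, arbitrary precision in the data costs at most one or two deletions. Theorem 5.4 shows that it can cost a linear number in general.

Several questions remain. The restriction $\alpha\le1/4$ is used only in the last step of Theorem 3.1, and we do not know the best additive error at large levels. We have not optimized the running times or the constants $m_0$ and $m_1$. Tests based on heteroskedasticity-robust or clustered standard errors are not covered.

## 7 Conclusion

Assuming P $\ne$ NP, the best additive error achievable in polynomial time is two for destroying the significance of a Pearson correlation at a fixed level $\alpha\le1/4$. It is one for creating significance, at any fixed level, in the PCC and in general with a bounded number of covariates. For destroying significance after adjustment for one covariate, no approximation within a factor $n^{1-\delta}$ is possible.
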